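# Convex Markov Games: Individual Rationality Is PPAD-Hard Above Discount 1/n

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov game, one can escape the hardness of Nash equilibrium by allowing correlated, time-dependent play. We show that convex Markov games offer no such escape. For any fixed number of players $n\ge2$ and rational discount factor $\gamma\in(1/n,1)$, it is PPAD-hard to give every player its security level up to inverse-polynomial error. This holds with two actions per player, when each player has a dominant policy, and when the output may be any lottery over history-dependent, correlated policies. The utilities used depend on the opponents' occupancy measures. For lotteries over independent stationary policies, concave functions of the state occupancy suffice. The restriction on the discount factor is sharp: for $\gamma\le1/n$, Lipschitz utilities and bounded action sets, an approximate coarse correlated equilibrium can be computed in randomized polynomial time.

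## 1. Introduction

Convex Markov games (cMGs) let each agent maximize a concave function of its occupancy measure, which captures goals such as safety, fairness and imitation. Gemp et al. (2025) introduced the model and studied its Nash equilibria. Since these are already hard to compute in Markov games (MGs), weaker solution concepts are of interest. They list correlated and coarse correlated equilibria (CCE) among their open directions.

There are good reasons to expect CCE to be tractable. With one agent, a concave utility can be optimized by solving a sequence of ordinary MDPs (Zahavy et al., 2021). With linear utilities, backward induction finds a nonstationary CCE (Daskalakis et al., 2023). In a one-shot concave game, online gradient ascent finds one.

We show that this expectation fails (Table 1). The obstacle is more basic than equilibrium. It is already hard to find an outcome in which each player does as well as it could have guaranteed on its own. The hardness therefore applies to every solution concept that includes this requirement.

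| Model | $\gamma\le 1/n$ | $\gamma>1/n$ |
|---|---|---|
| MG | polynomial | polynomial |
| cMG | **randomized polynomial** (Theorem 2) | **PPAD-hard, even for individual rationality** (Theorem 1) |

*Table 1. Computing an $\epsilon$-CCE with unrestricted policies. The discount factor and the numbers of players and actions are fixed, utilities are Lipschitz, and $\epsilon$ is inverse polynomial.*

Section 2 gives the model and the solution concepts. Section 3 presents the hardness theorem and Section 4 the matching algorithm. Related work is in Section 5, open questions in Section 6, and all proofs in the appendices.

## 2. Convex Markov Games

There are $n\ge2$ players, a finite state space $\mathcal S$, finite action sets with product $\mathcal A=\prod_i\mathcal A_i$, a transition kernel $P$, an initial distribution $\mu_0$, and a discount factor $\gamma$. We write $A=|\mathcal A|\ge2$ and treat $n$ as a constant.

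**The Policy View.** A history is a sequence $h=(s_0,a_0,\dots,s_k)$ of states and joint actions. A *policy* $\sigma_i$ maps histories to distributions on $\mathcal A_i$. It is *stationary*, and written $\pi_i$, if it depends only on the last state. In a *stationary profile* $\pi$, the players randomize independently.

A *joint policy* $\omega$ maps histories to arbitrary distributions on $\mathcal A$. If player $i$ deviates, the others continue to use its marginal $\omega_{-i}$.

**The Occupancy Measure View.** A joint policy induces the occupancy measure
$$\mu(s,a)=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathbb P(s_k=s,\ a_k=a).$$
Let $\mu_i$ be its marginal on $\mathcal S\times\mathcal A_i$. Against stationary opponents, $\mu(s,a)=\mu_i(s,a_i)\pi_{-i}(a_{-i}|s)$, which we abbreviate as $\mu=\mu_i\pi_{-i}$.

**Definition 1.** In a *convex Markov game*, each player has a continuous utility $U_i:\Delta^{\mathcal S\times\mathcal A}\to\mathbb R$ such that
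$$u_i(\mu_i,\pi_{-i}):=U_i(\mu_i\pi_{-i})$$
is concave in $\mu_i$ for every stationary $\pi_{-i}$.

The function $u_i$ is the best-response objective of Gemp et al. (2025), and linear $U_i$ give Markov games. Throughout, $U_i$ is $1$-Lipschitz in $\ell_1$, and a supergradient of $u_i(\cdot,\pi_{-i})$ with entries in $[-1,1]$ is computable in polynomial time. We write $U_i(\omega)$ for the utility of the occupancy measure of $\omega$.

**Definition 2.** A lottery $\rho$ over joint policies is an *$\epsilon$-CCE* if, for all $i$ and all policies $\sigma_i$,
$$\mathbb E_{\omega\sim\rho}\,U_i(\omega)\ \ge\ \mathbb E_{\omega\sim\rho}\,U_i(\sigma_i,\omega_{-i})-\epsilon .$$
It is *$\epsilon$-individually rational* if, for all $i$,
$$\mathbb E_{\omega\sim\rho}\,U_i(\omega)\ \ge\ \sup_{\pi_i}\inf_{\omega_{-i}}U_i(\pi_i,\omega_{-i})-\epsilon .$$

The sup-inf is player $i$'s *security level*. Every $\epsilon$-CCE is $\epsilon$-individually rational. Expectations are taken outside the utility, as for the mixed strategies of Gemp et al. (2025).

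## 3. Hardness of Individual Rationality

**Theorem 1.** *Fix $n\ge2$ and a rational $\gamma\in(1/n,1)$. There is a constant $c>0$ such that finding an $\epsilon$-individually rational lottery with $\epsilon=c/|\mathcal S|^2$ is PPAD-hard in each of the following settings.*

*(a) The game is a cMG, and the lottery may use arbitrary joint policies.*

*(b) Each utility is a piecewise-linear concave function of the state occupancy, and the lottery uses stationary profiles.*

*In both cases each player has two actions, all utilities are at most $0$, and each player has a deterministic stationary policy that earns $0$ whatever the others do.*

The reduction does not depend on how the lottery is represented. With probability at least $1/2$, a draw from it has an occupancy measure that encodes a solution of a PPAD-complete problem, and an inverse-polynomial approximation of that measure suffices for decoding. For an explicit list of policies whose occupancy measures can be approximated in polynomial time, the reduction is deterministic. If one can only sample policies and simulate them in polynomial time, it is randomized.

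**High Level Approach.** Each player proposes a fractional solution of a PPAD-complete problem, subject to a linear relaxation of its constraints. Elsewhere in the game, the player's first action must be distributed as one coordinate of the proposal, and it must then keep repeating that action. Repetition is imposed as a linear condition: at each state, the mass arriving after action $1$ equals the mass leaving with action $1$. A player who knows a true solution meets these demands against any opponents.

A nearly integral proposal reveals a solution, so suppose every player has a fractional coordinate. Then all joint actions circulate in one part of the game. Each state there must preserve the marginals of the arriving joint action while making its coordinates independent. One unit of a rare joint action can thereby produce about $n$ units of other rare joint actions, at the cost of a factor $\gamma$. When $n\gamma>1$, this amplifies signals, and the flows must solve the same PPAD-complete problem.

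**Remark.** Stationary profiles make the coordinates independent automatically. In (a), independence is instead part of each player's objective. That objective can be written as a continuous function of $(\mu_1,\dots,\mu_n)$ that is concave in $\mu_i$, so it also satisfies Definition 1 of Gemp et al. (2025). Settings (a) and (b) cannot be merged under the theorem's promise: with the utilities of (b) and correlated play, reaching utility $0$ is a linear program in $\mu$.

## 4. Computation of Equilibria

The condition $\gamma>1/n$ cannot be weakened.

**Theorem 2.** *Let $\gamma\le1/n$ and $0<\epsilon\le1/2$. A randomized algorithm outputs, with probability at least $2/3$, stationary profiles whose uniform mixture is an $\epsilon$-CCE. Its expected running time is $\mathrm{poly}(N)\cdot(1/\epsilon)^{O(\log^2A)}$, where $N$ is the input size.*

**High Level Approach.** Each player runs a no-regret learner over history-dependent policies. Concavity is only guaranteed against stationary opponents, so we replace all the learners' policies by stationary ones at once. Define
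$$M_i(\pi)(a_i|s)=\frac{\mu_i(\sigma_i,\pi_{-i})(s,a_i)}{\sum_{b}\mu_i(\sigma_i,\pi_{-i})(s,b)}. \tag{1}$$
At a fixed point of $M=(M_1,\dots,M_n)$, every $\pi_i$ has the same occupancy measure as $\sigma_i$ against $\pi_{-i}$. We show that $M$ multiplies a weighted relative entropy by at most $(n-1)\gamma/(1-\gamma)$. This factor is at most one exactly when $\gamma\le1/n$.

> **Algorithm 1.** For $t=1,\dots,T$:
> 1. Obtain a policy $\sigma_i^t$ from each player's learner (Lemma 5).
> 2. Compute a stationary profile $\pi^t$ that approximately realizes these policies (Lemma 4).
> 3. Give learner $i$ the profile $\pi^t_{-i}$ and a supergradient $r_i^t$ of $u_i(\cdot,\pi_{-i}^t)$ at $\mu_i(\pi^t)$.
>
> Output the uniform lottery on $\pi^1,\dots,\pi^T$.

**Corollary 1.** *Fix $n\ge2$, a rational $\gamma\in(0,1)$, and a bound of at least two on the number of actions per player. At inverse-polynomial accuracy, CCE and individual rationality in cMGs are both solvable in randomized polynomial time if $\gamma\le1/n$, and are both PPAD-hard otherwise.*

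## 5. Related Work

**Convex Markov Games.** Barakat et al. (2026) give a new existence proof, a characterization and learning algorithms for Nash equilibria. Kalogiannis et al. (2025) solve the two-player zero-sum case. Our results concern weaker solution concepts in general-sum games.

**Markov Games.** Earlier hardness results for CCE restrict the output. Stationary Markov CCE are PPAD-hard (Daskalakis et al., 2023; Jin et al., 2023), even with a single controller (Farina et al., 2026). Sparse mixtures of product policies are also hard to find (Foster et al., 2023). Yorulmaz et al. (2026) extend this to every fixed discount factor under ETH for PPAD, and give a quasi-polynomial algorithm with nonstationary policies. Theorem 1(a) restricts neither the policies nor the support size, and the same problem is tractable in Markov games.

**Concave Games.** Anagnostides et al. (2026) prove hardness for correlated equilibria of concave games. CCE remain tractable in those games.

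**Techniques.** We reduce from Pure-Circuit (Deligkas et al., 2022). Replacing a distribution by the product of its marginals is a recombination operation, as studied in population genetics (Rabani et al., 1998). Arora et al. (1994) showed that quadratic dynamical systems are hard to simulate. Our learner combines the be-the-leader argument (Kalai and Vempala, 2005) with soft Bellman equations (Ziebart et al., 2010). It is evaluated by the multilevel estimator of Beck et al. (2023), whose analysis we include for our case.

## 6. Conclusion

Above discount $1/n$, no individually rational solution concept is tractable for general cMGs unless PPAD is. Efficient methods in that range must use further structure in the utilities or the dynamics. Two questions remain. We have not proved hardness at constant accuracy for $1$-Lipschitz utilities. We also do not know whether lotteries over stationary profiles that resist only stationary deviations are hard to find in ordinary discounted Markov games.

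## References

- Anagnostides, Daskalakis, Farina, Golowich, Sandholm, Zhang. Fixed sets and the hardness of computing correlated equilibria. arXiv:2610.28141, 2026.
- Arora, Rabani, Vazirani. Simulating quadratic dynamical systems is PSPACE-complete. STOC, 1994.
- Barakat, Panageas, Varvitsiotis. Convex Markov games and beyond. arXiv:2602.12181, 2026.
- Beck, Jentzen, Kleinberg, Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390, 2023.
- Daskalakis, Golowich, Zhang. The complexity of Markov equilibrium in stochastic games. COLT, 2023.
- Deligkas, Fearnley, Hollender, Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. FOCS, 2022.
- Farina, Kontogiannis, Panageas, Pollatos. The complexity of computing coarse correlated equilibria in Markov games with a single controller. arXiv:2607.10897, 2026.
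- Foster, Golowich, Kakade. Hardness of independent learning and sparse equilibrium computation in Markov games. ICML, 2023.
- Gemp, Haupt, Marris, Liu, Piliouras. Convex Markov games: A new frontier for multi-agent reinforcement learning. ICML, 2025.
- Jin, Muthukumar, Sidford. The complexity of infinite-horizon general-sum stochastic games. ITCS, 2023.
- Kalai, Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
- Kalogiannis, Vlatakis-Gkaragkounis, Gemp, Piliouras. Solving zero-sum convex Markov games. ICML, 2025.
- Puterman. *Markov Decision Processes*. Wiley, 1994.
- Rabani, Rabinovich, Sinclair. A computational view of population genetics. Random Structures & Algorithms, 1998.
- Yorulmaz, Aydın, Başar. Independent reinforcement learning in discounted Markov games. arXiv:2609.00504, 2026.
- Zahavy, O'Donoghue, Desjardins, Singh. Reward is enough for convex MDPs. NeurIPS, 2021.
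- Ziebart, Bagnell, Dey. Modeling interaction via the principle of maximum causal entropy. ICML, 2010.

## A. Recombination Networks Solve Pure-Circuit

Fix a rational $\beta\in(1/n,\gamma)$ and put $\kappa=6^n$. In Appendices A and B, constants depend only on $n$, $\beta$ and $\gamma$.

**Pure-Circuit.** An instance has $m$ nodes, each the output of exactly one gate. A solution assigns each node a value in $\{0,1,\bot\}$ so that:

- For a NOR gate with inputs $u,v$ and output $w$: if both inputs are $0$ then $w=1$, and if either input is $1$ then $w=0$.
- For a PURIFY gate with input $u$ and outputs $v,w$: at least one output is in $\{0,1\}$, and if $u\in\{0,1\}$ then $v=w=u$.

A solution always exists, and finding one is PPAD-complete (Deligkas et al., 2022). We may assume that each node is used at most once as an input. Otherwise, copy it through a tree of PURIFY gates. The copies agree with the node whenever it is $0$ or $1$, so solutions restrict to solutions of the original instance.

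**Networks.** Call the elements of $\{0,1\}^n$ *colors*. For a nonnegative measure $\nu$ on colors, let $R(\nu)$ be the product measure with the same total mass and one-coordinate marginals, with $R(0)=0$.

If $p_1,\dots,p_n$ are the normalized marginals of $\nu\ne0$, then
$$\frac{\partial R}{\partial \nu(a)}=\sum_i \mathbf e_{a_i}\otimes\bigotimes_{j\ne i}p_j-(n-1)\bigotimes_jp_j ,$$
where $\mathbf e_{a_i}$ is the point mass in coordinate $i$. Hence $R$ is $(2n-1)$-Lipschitz in $\ell_1$.

A *network* consists of *sources*, with supplies $b_s>0$, and *mixers*, with $b_s=0$. A substochastic kernel $W(\cdot|s,a)$ routes color $a$ from state $s$ to mixers. A *flow* is a nonnegative vector $f(s,a)$, and its inflow at $s$ is
$$\nu_s(a)=\beta\sum_{s'}f(s',a)\,W(s|s',a).$$
A flow is *$\delta$-regular* if

- $f(s,a)/b_s\in[1/\kappa,1]$ for every source $s$ and color $a$, and
- $\|f(s,\cdot)-R(\nu_s)\|_1\le\delta$ for every mixer $s$.

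A *wire* is a bundle of routes that carry one color. Its mass is the inflow it delivers. Wires can be scaled down, split into halves, or added to wires of the same color.

A *pool* of color $c'$ and size $\theta$ is a source with supply $\kappa\theta/\beta$ that routes color $c'$ to one mixer and discards the other colors. In a regular flow it delivers a mass $g\in[\theta,\kappa\theta]$.

Our basic *stage* is a mixer fed by a wire of color $c$ and mass $x$, and by its own pool of color $c'$. Suppose $c$ and $c'$ differ in $r\ge1$ coordinates. Consider a color that agrees with $c$ in exactly $q$ of these coordinates and with $c'$ everywhere else. In a $0$-regular flow, the outgoing wire of that color has mass
$$\beta\,\frac{x^q g^{r-q}}{(x+g)^{r-1}}. \tag{2}$$

**Lemma 1 (Amplifier).** *For any input color and rationals $K,X>0$, there is an acyclic network with output color $\mathbf 1=(1,\dots,1)$ such that, in every $0$-regular flow with input mass $x\le X$, the output mass lies in $[Kx/2,Kx]$.*

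*Proof.* Since $n\beta>1$, we can choose $k$ with $K':=\beta^2(n\beta)^k\ge K$. Give every pool size $\theta=2n(k+2)X$.

Build an $n$-ary tree with $k$ levels of stages. Each stage uses the pool color complementary to its input and passes on its $n$ outputs with $q=1$. This produces $n^k$ wires.

A further stage can turn a color $c$ into any color $c''$ with $c''_i=c_i$ for some $i$. Take as pool color $c''$ with coordinate $i$ flipped; then $c''$ is an output with $q=1$. Two such stages turn any $c$ into $\mathbf 1$, by way of $(c_1,1,\dots,1)$. Apply them to each of the $n^k$ wires and add the results.

By (2), each stage multiplies the mass along a branch by $\beta(g/(x+g))^{r-1}$, where $x\le X$ is that stage's input. This factor lies in $[\beta(1-X/\theta)^n,\beta]$. Each branch has $k+2$ stages, and $(1-X/\theta)^{n(k+2)}\ge1/2$. The total gain therefore lies in $[K'/2,K']$. Scale the output by $K/K'$. ∎

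**Lemma 2 (Switch).** *There is an integer constant $\lambda\ge2$ with the following property. For each rational $\theta>0$, there is an acyclic network $\mathrm{Sw}_\theta$ with input and output color $\mathbf 1$ such that, in every $0$-regular flow with input mass $x$,*
$$x\le2\theta\ \Rightarrow\ \text{output}\ge2\lambda^2,\qquad x\ge\lambda\theta/2\ \Rightarrow\ \text{output}\le1/2 .$$

*Proof.* Let $c'=(0,0,1,\dots,1)$. Chain three stages with pools of size $\theta$, each passing on color $c'$. The first has pool color $c'$, and the other two have pool color $\mathbf 1$. Measure all masses in units of $\theta$. By (2), the three outputs are
$$z_1=\frac{\beta g_1^2}{x+g_1},\qquad z_2=\frac{\beta z_1^2}{z_1+g_2},\qquad z_3=\frac{\beta z_2^2}{z_2+g_3},$$
with $g_1,g_2,g_3\in[1,\kappa]$. For every input, $z_3\le z_2\le z_1\le\kappa$.

If $x\le2$, then $z_1\ge\beta/3$ and $z_{l+1}\ge\beta z_l^2/(2\kappa)$. So $z_3\ge c_0$ for a constant $c_0>0$ that does not depend on $\lambda$ or $\theta$. If $x\ge\lambda/2$, then $z_1\le2\kappa^2/\lambda$ and $z_3\le z_1^4\le16\kappa^8/\lambda^4$.

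Return to the original units, and append the amplifier with $X=\kappa\theta$ and $K=4\lambda^2/(c_0\theta)$. The output is at least $2\lambda^2$ in the first case and at most $64\kappa^8/(c_0\lambda^2)$ in the second. Choose $\lambda^2\ge128\kappa^8/c_0$. ∎

**Proposition 1.** *There is a constant $\delta_0>0$ and a polynomial-time map from Pure-Circuit instances to networks with $O(m)$ states, such that every $\delta_0$-regular flow yields a solution in polynomial time. In-degrees are bounded, and all supplies and routing weights come from a fixed finite set.*

*Proof.* Represent each node $v$ by a wire of color $\mathbf 1$ and mass $x_v$. Decode it as $0$ if $x_v\le1$, as $1$ if $x_v\ge\lambda^2$, and as $\bot$ otherwise. Using separate copies of the switches, wire the gates as follows:
$$\text{NOR:}\quad x_w=\mathrm{Sw}_1(x_u+x_v),$$
$$\text{PURIFY:}\quad x_v=\mathrm{Sw}_1(\mathrm{Sw}_1(x_u/2)),\qquad x_w=\mathrm{Sw}_1(\mathrm{Sw}_\lambda(x_u/2)).$$

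Take a $\delta_0$-regular flow. Within one switch, compare it with the $0$-regular flow that has the same input and the same source flows. The switch is acyclic and of constant size, and $R$ is globally Lipschitz. The two outputs therefore differ by $O(\delta_0)$, which is at most $1/2$ for small $\delta_0$. Thus the output of $\mathrm{Sw}_\theta$ is at least $\lambda^2$ when its input is at most $2\theta$, and at most $1$ when its input is at least $\lambda\theta/2$.

The NOR conditions follow immediately. For PURIFY, $x_u\le1$ makes both outputs decode to $0$, and $x_u\ge\lambda^2$ makes both decode to $1$. Finally, $x_u\ge\lambda$ gives $v=1$, while $x_u\le\lambda$ gives $w=0$. So one output is always in $\{0,1\}$. ∎

## B. Hardness Proof

*Proof of Theorem 1.*

**The formula.** For each node $v$, introduce Boolean variables $v^0,v^1$, meaning $v=0$ and $v=1$. The solutions of the instance are the satisfying assignments of these clauses:

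- for each node, $\neg v^0\vee\neg v^1$;
- for each NOR gate, $u^0\wedge v^0\to w^1$, $\ u^1\to w^0$ and $v^1\to w^0$;
- for each PURIFY gate, $v^0\vee v^1\vee w^0\vee w^1$, together with $u^b\to v^b$ and $u^b\to w^b$ for $b=0,1$.

Each clause has at most four literals. Number the variables $1,\dots,2m$.

**The dynamics.** Each player has actions $\{0,1\}$, so joint actions are colors. The *working states* are:

- states $y_1,\dots,y_{2m}$, each with supply $1$ and no routes; and
- a disjoint copy of the network of Proposition 1 for each $j=(j_1,\dots,j_n)\in[2m]^n$.

From a working state $s$ under action $a$, the game moves to $s'$ with probability $(\beta/\gamma)W(s'|s,a)$. It moves to a *record state* $[s,a]$ with probability $1-\beta/\gamma$, and otherwise to an absorbing sink. Record states lead to the sink. Let $\mu_0(s)=b_s/Z$ on working states, where $Z=O(|\mathcal S|)$ is the total supply. There are $O(m^{n+1})$ states.

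Put $f=Z\mu/(1-\gamma)$, and write $f(s)$, $f_i(s,a_i)$ and $f_{-i}(s,a_{-i})$ for its marginals. For every joint policy, the Bellman flow equation at a working state reads
$$f(s)=b_s+\sum_a\nu_s(a). \tag{3}$$

**The utilities.** Let $p_{ik}=f_i(y_k,1)$. Give variable $k$ the value $p_{ik}$ and its negation the value $1-p_{ik}$. Player $i$ has three kinds of constraints.

- **(C1)** The literal values in each clause sum to at least $1$.
- **(C2)** For each state $s$ in copy $j$, $\ f_i(s,1)=b_s\,p_{ij_i}+\sum_{a:\,a_i=1}\nu_s(a)$.
- **(C3)** For each working state $s$ and each $a$, $\ f(s,a)f(s)=f_i(s,a_i)f_{-i}(s,a_{-i})$.

Let $\ell_i\ge0$ be the largest violation and set $U_i=-\ell_i/\Lambda$, where $\Lambda=O(|\mathcal S|^2)$ makes $U_i$ $1$-Lipschitz. On measures of the form $\mu_i\pi_{-i}$, (C3) holds identically, while (C1) and (C2) are affine in $\mu_i$. So this is a cMG with efficiently computable supergradients.

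The occupancy of the record state $[s,a]$ is $(\gamma-\beta)\mu(s,a)$. Hence $f$ on working states can be read linearly from the state occupancy, and so from any single player's occupancy measure. For part (b), omit (C3), which stationary profiles satisfy automatically, and read $f$ in this way.

To obtain the form described in the Remark of Section 3, read the factors $f(s)$ and $f_{-i}$ in (C3) from an opponent's occupancy measure, and everything else from $\mu_i$. All constraints are then affine in $\mu_i$.

**Dominant policies.** Let $z$ be a satisfying assignment. Let player $i$ play $z_k$ at $y_k$, and $z_{j_i}$ throughout copy $j$. Then (C1) holds. All inflow in copy $j$ comes from the same copy and has $a_i=z_{j_i}$, so (3) gives (C2). The action $a_i$ is a function of the state, so (C3) holds.

This policy earns $0$ against every $\omega_{-i}$. Since $U_i\le0$, every security level is $0$.

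**Decoding.** Let $\delta\in(0,1)$ be a small constant, and suppose a joint policy has $\ell_i\le\delta^2$ for all $i$. If $f(s)>0$, (C3) gives
$$\Big|f(s,a)-\frac{f_i(s,a_i)f_{-i}(s,a_{-i})}{f(s)}\Big|\le\min\Big\{\frac{\delta^2}{f(s)},\,f(s)\Big\}\le\delta .$$
Marginalization does not increase $\ell_1$ distance. Splitting off one coordinate at a time therefore gives $\|f(s,\cdot)-R(f(s,\cdot))\|_1=O(\delta)$. Together with (3), (C1) and (C2), this yields:

1. For each player, every clause has literal sum at least $1-O(\delta)$.
2. At every mixer, $\|f(s,\cdot)-R(\nu_s)\|_1=O(\delta)$.
3. At every source in copy $j$, $f(s,a)/b_s$ is within $O(\delta)$ of $\prod_ip_{ij_i}^{a_i}(1-p_{ij_i})^{1-a_i}$.

In-degrees are bounded and $R$ is Lipschitz. So these three statements remain true if $f$ is replaced by a nonnegative estimate with entrywise error at most $\delta$, with $p$ and $\nu$ computed from the estimate. Work with such an estimate, and take $\delta$ small enough.

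Suppose some player $i$ has no $p_{ik}$ in $[1/5,4/5]$. Each clause sums to more than $4/5$, so it has a literal of value above $1/5$, and hence above $4/5$. Rounding $(p_{ik})_k$ gives a satisfying assignment.

Otherwise, choose for each $i$ an index $j_i$ with $p_{ij_i}\in[1/5,4/5]$. The products in statement 3 lie in $[5^{-n},(4/5)^n]$. By statements 2 and 3, the flow in copy $j$ is $\delta_0$-regular, and Proposition 1 gives a solution.

**Lotteries.** Choose $c$ so that $\epsilon=c/|\mathcal S|^2\le\delta^2/(2n\Lambda)$. An $\epsilon$-individually rational lottery has $\mathbb E\sum_i\ell_i\le\delta^2/2$. By Markov's inequality, a draw satisfies $\sum_i\ell_i\le\delta^2$ with probability at least $1/2$. Decoding needs its occupancy measure to entrywise accuracy $\delta(1-\gamma)/Z$, which polynomially many simulated trajectories provide with high probability. ∎

## C. Realizing All Policies by One Stationary Profile

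In Appendices C and D, constants depend only on $n$. An occupancy measure is the law of $(s_\tau,a_\tau)$ at an independent time $\tau$ with $\mathbb P(\tau=k)=(1-\gamma)\gamma^k$. Coupling trajectories and stopping times gives the following fact.

**(P)** Let $\gamma\le1/2$. Each of the following changes an occupancy measure by $O(\delta)$ in $\ell_1$: moving $\mu_0$ by $O(\delta)$ in $\ell_1$; moving one policy by $O(\delta)$ in $\ell_1$ at every history; replacing $\gamma$ by $(1-\delta)\gamma$.

**Lemma 3 (Contraction).** *Fix policies $\sigma_1,\dots,\sigma_n$, and let $\mu_0$ have full support. The map $M$ in (1) has a fixed point $\pi^*$. Let $d^*$ be its state occupancy, and put*
$$D_i(\pi)=\sum_sd^*(s)\,\mathrm{KL}\big(\pi_i^*(\cdot|s)\,\|\,\pi_i(\cdot|s)\big),\qquad D=\sum_iD_i .$$
*Then every stationary profile $\pi$ with full support satisfies*
$$D(M\pi)\le\frac{(n-1)\gamma}{1-\gamma}D(\pi),\qquad \|\mu_i(\sigma_i,\pi_{-i})-\mu_i(\pi)\|_1\le2\sqrt{\frac{2D(\pi)}{1-\gamma}} .$$

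*Proof.* The denominators in (1) are at least $(1-\gamma)\mu_0(s)>0$. So $M$ is continuous, and Brouwer's theorem gives $\pi^*$.

Against $\pi_{-i}$, the policies $\sigma_i$ and $M_i(\pi)$ have the same occupancy measure, because their state marginals solve the same nonsingular flow equation (Puterman, 1994, §6.9). Hence $\mu_i(\sigma_i,\pi^*_{-i})=\mu_i(\pi^*)=:\mu_i^*$, and this measure has state marginal $d^*$ for every $i$.

Compare the laws of $(s_0,a_0,\dots,s_\tau,a_{\tau,i})$ under $(\sigma_i,\pi^*_{-i})$ and $(\sigma_i,\pi_{-i})$. Only the opponents' actions at times $k<\tau$ contribute to the likelihood ratio, and $\mathbb P(\tau>k)=\gamma^{k+1}$. By the chain rule, the relative entropy of the two laws is $\frac{\gamma}{1-\gamma}\sum_{j\ne i}D_j(\pi)$. Projecting onto $(s_\tau,a_{\tau,i})$ and using the chain rule again gives
$$D_i(M\pi)\ \le\ \mathrm{KL}\big(\mu_i^*\,\|\,\mu_i(\sigma_i,\pi_{-i})\big)\ \le\ \frac{\gamma}{1-\gamma}\sum_{j\ne i}D_j(\pi). \tag{4}$$
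Summing over $i$ proves the first claim.

The same comparison between $\pi^*$ and $\pi$, now including all actions at times $k\le\tau$, gives $\mathrm{KL}(\mu_i^*\|\mu_i(\pi))\le D(\pi)/(1-\gamma)$. Pinsker's inequality, applied to this bound and to (4), proves the second claim. ∎

**Lemma 4 (Realization).** *Let $\gamma\le1/n$ and $\delta,\xi\in(0,1/2]$. Given samplers for $\sigma_1,\dots,\sigma_n$, one can find, with probability at least $1-\xi$, a stationary profile $\pi$ with*
$$\|\mu_i(\sigma_i,\pi_{-i})-\mu_i(\pi)\|_1=O(\delta)\quad\text{for all }i .$$
*The expected number of operations and sampler calls is $\mathrm{poly}(N,1/\delta,\log(1/\xi))$.*

*Proof.* Mix $\mu_0$ and every $\sigma_i(\cdot|h)$ with the uniform distribution, with weight $\delta$ on the latter. Replace $\gamma$ by $(1-\delta)\gamma$. By (P), it suffices to prove the claim for these modified data.

The factor in Lemma 3 is now at most $1-\delta$. Every entry of $\mu_i(\sigma_i,\pi_{-i})$ is at least $\delta^2/(2|\mathcal S|A)$. By a Chernoff bound, polynomially many trajectories estimate all entries within a factor $e^{\pm\delta^3}$. Substituting the estimates into (1) gives a profile $\pi^+\ge e^{-2\delta^3}M\pi$ entrywise, so
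$$D(\pi^+)\le(1-\delta)D(\pi)+2n\delta^3 .$$

Start from the uniform profile, where $D\le\log A$. After $\lceil\delta^{-1}\log(A/\delta^2)\rceil$ iterations, $D\le(2n+1)\delta^2$. The second claim of Lemma 3 and a union bound over the iterations finish the proof. ∎

## D. No-Regret Learning Yields a CCE

**Lemma 5 (Learner).** *Let $\gamma\le1/2$ and $\delta\in(0,1/2]$, and fix a player $i$. There are $T=(1/\delta)^{O(\log A)}$ and a rule that chooses $\sigma^t$ from $(\pi_{-i}^{t'},r^{t'})_{t'<t}$ with the following property. For all sequences of stationary $\pi^t_{-i}$ and $r^t\in[-1,1]^{\mathcal S\times\mathcal A_i}$, and all policies $\sigma$,*
$$\sum_{t=1}^T\big\langle r^t,\ \mu_i(\sigma,\pi^t_{-i})-\mu_i(\sigma^t,\pi^t_{-i})\big\rangle=O(\delta T).$$
*An action of $\sigma^t$ can be sampled in time $\mathrm{poly}(N)(1/\delta)^{O(\log^2A)}$.*

*Proof.* Put $H=\lceil\log_2(1/\delta)\rceil$, $G=A^H$, $\eta=\delta/G$ and $T=\lceil G\delta^{-2}\log A\rceil$.

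**A fixed environment.** Consider the MDP whose states are histories and in which the opponents play uniformly. For $h=(s_0,a_0,\dots,s_k)$ and $b\in\mathcal A_i$, define
$$g_t(h,b)=\mathbb 1[k<H]\ r^t(s_k,b)\prod_{l<k}\Big(|\mathcal A_{-i}|\,\pi^t_{-i}(a_{l,-i}|s_l)\Big).$$
Then $|g_t|\le G$. Let $J_t(\sigma)=(1-\gamma)\,\mathbb E\sum_k\gamma^kg_t(h_k,a_{k,i})$ in this MDP. The product in $g_t$ is a likelihood ratio, so $J_t(\sigma)$ is within $\gamma^H\le\delta$ of $\langle r^t,\mu_i(\sigma,\pi^t_{-i})\rangle$.

**The regularized leader.** Let $Q^t,V^t$ be the bounded solution of
$$Q^t(h,b)=\eta\sum_{t'<t}g_{t'}(h,b)+\gamma\,\mathbb E[V^t(h')\mid h,b],\qquad V^t(h)=\log\sum_be^{Q^t(h,b)} .$$
The policy $\bar\sigma^t=\mathrm{softmax}(Q^t)$ maximizes $\eta\sum_{t'<t}J_{t'}$ plus the normalized discounted action entropy, which lies in $[0,\log A]$. The be-the-leader inequality gives
$$\sum_t\big(J_t(\sigma)-J_t(\bar\sigma^{t+1})\big)\le\eta^{-1}\log A\le\delta T .$$

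The soft Bellman operator is a $\gamma$-contraction, so $\|Q^{t+1}-Q^t\|_\infty\le2\eta G=2\delta$. Softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$. By (P), the regret bound therefore holds for any $\sigma^t$ that is within $O(\delta)$ of $\bar\sigma^t$ in $\ell_1$ at every history.

**Sampling.** Fix $t$ and drop it from the notation. Write $g=\eta\sum_{t'<t}g_{t'}$. We have $\|V\|_\infty\le B:=2(\delta T+\log A)$. Put $L=49A$.

Following Beck et al. (2023), define random estimates by $V_0=0$, $V_k(h)=\log\sum_be^{Q_k(h,b)}$, and
$$Q_k(h,b)=g(h,b)+\gamma\sum_{l=1}^{k-1}Y_l .$$
Here $Y_l$ averages $L^{k-l}$ independent copies of $V_l(h')-V_{l-1}(h')$. Each copy draws a successor $h'$ of $(h,b)$, and all recursive calls use fresh randomness.

Let $e_0=B$. For $k\ge1$, let $e_k$ be the supremum over $h$ of the $L^2$ norm of $\max_b|Q_k(h,b)-Q(h,b)|$. Then $e_k$ also bounds the $L^2$ error of $V_k$. The means of the $Y_l$ telescope to $\mathbb E V_{k-1}(h')$. Separating bias and variance gives
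$$e_k\le\gamma e_{k-1}+\gamma\Big(A\sum_{l=1}^{k-1}L^{l-k}(e_l+e_{l-1})^2\Big)^{1/2}.$$
Suppose $e_l\le B(3/4)^l$ for $l<k$. Since $\sum_{j\ge1}(16/(9L))^j\le4/L$,
$$e_k\le B(3/4)^k\Big(\frac23+\frac76\sqrt{4A/L}\Big)=B(3/4)^k .$$
So $e_k\le\delta$ for some $k=O(\log A\cdot\log(1/\delta))$. Sampling from $\mathrm{softmax}(Q_k(h,\cdot))$, with fresh randomness at each call, defines a policy $\sigma^t$ within $\delta$ of $\bar\sigma^t$ at every history.

The number of recursive calls satisfies $C_0=1$ and $C_k\le1+A\sum_{l=1}^{k-1}L^{k-l}(C_l+C_{l-1})$. By induction, $C_k\le(5AL)^k=(1/\delta)^{O(\log^2A)}$. Each call costs $\mathrm{poly}(N,T)$. Rounding errors grow by a factor $2^{O(k)}$, so $O(k+\log(1/\delta))$ bits after the binary point suffice. ∎

*Proof of Theorem 2.* Run Algorithm 1 with $\xi=1/(3T)$. With probability at least $2/3$, all calls to Lemma 4 succeed. For any player $i$ and policy $\sigma_i$, concavity and Lemma 4 then give
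$$\begin{aligned}U_i(\sigma_i,\pi^t_{-i})-U_i(\pi^t)&\le\big\langle r_i^t,\ \mu_i(\sigma_i,\pi_{-i}^t)-\mu_i(\pi^t)\big\rangle\\&\le\big\langle r_i^t,\ \mu_i(\sigma_i,\pi^t_{-i})-\mu_i(\sigma_i^t,\pi^t_{-i})\big\rangle+O(\delta).\end{aligned}$$

Lemma 5 holds for every sequence, including the one generated by the algorithm. The average of the right side over $t$ is therefore $O(\delta)$. Taking $\delta$ to be a small constant multiple of $\epsilon$ gives an $\epsilon$-CCE. Multiplying $T$ by the costs in Lemmas 4 and 5 gives the stated running time. ∎
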